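# A Stochastic ADMM with Optimal Smoothed Iteration Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Jiang and Zhang proved that their stochastic gradient ADMM solves two-block convex problems at the rate $O(1/\sqrt N)$. No method is faster in the worst case. We show that this barrier disappears under an arbitrarily small random perturbation of the linear part of the objective. We give a variant of the ADMM that uses the same oracles and keeps the optimal worst-case bound. When the perturbation is Gaussian with standard deviation $\nu$, its expected error is $O(\sigma^2w/(\nu N))+O(N^{-3/2})$, where $\sigma^2$ is the noise variance and $w$ is the Gaussian width of the domain. No strong convexity or growth condition is assumed, and the method does not know $\nu$. A lower bound shows that the leading term is optimal up to an absolute constant, including its dependence on the dimension.

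**Keywords:** alternating direction method of multipliers (ADMM), iteration complexity, stochastic approximation, smoothed analysis.

**Mathematics Subject Classification:** 90C15, 90C25, 68Q25, 62L20

## 1 Introduction

We study the convex program

$$\begin{array}{ll}\min & h_c(u):=f(x)+c^\top x+g(y)\\ \text{s.t.} & r(u):=Ax+By-b=0,\\ & u=(x,y)\in\mathcal X\times\mathcal Y.\end{array}\tag{1}$$

The sets $\mathcal X\subset\mathbf R^n$ and $\mathcal Y$ are convex and compact, and $\mathcal X$ has diameter at most $D$. The function $g$ is closed, convex and finite on $\mathcal Y$. The function $f$ is convex with an $L$-Lipschitz gradient, $L>0$. We assume that (1) is feasible and write $h_c^*$ for its optimal value. The linear term is displayed separately because we shall perturb it.

The ADMM alternates between the two blocks of the augmented Lagrangian

$$\mathcal L_\gamma(x,y,\lambda)=h_c(x,y)-\lambda^\top r(x,y)+\frac\gamma2\|r(x,y)\|^2 .$$

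We work with the information structure of Gao, Jiang and Zhang [7].

**Definition 1.1** *The $y$-block is* **MinE** *if $\mathcal L_\gamma(x,\cdot,\lambda)$ can be minimized over $\mathcal Y$ for any $x$, $\lambda$ and $\gamma>0$. The $x$-block is* **GraE** *if a stochastic first-order oracle ($\mathcal{SFO}$) returns, at any $x\in\mathcal X$, a vector $G(x,\xi)$ such that, conditionally on $c$ and on the past,*

$$\mathsf E\,G(x,\xi)=\nabla f(x)+c,\qquad \mathsf E\|G(x,\xi)-\nabla f(x)-c\|^2\le\sigma^2. \tag{2}$$

The accuracy of a point is measured by

$$\mathrm{Err}_\rho(u)=h_c(u)-h_c^*+\rho\|r(u)\|.$$

The main theorem of [7], Theorem 2.2 there, states that the averaged iterate of the stochastic gradient ADMM (SGADM) satisfies $\mathsf E\,\mathrm{Err}_\rho=O(1/\sqrt N)$; see also [17]. Accelerated methods [3, 6, 18] improve the lower-order terms. The best general bound is of order

$$\frac{\sigma D}{\sqrt N}+\frac{\rho\|A\|D}{N}+\frac{LD^2}{N^2},\tag{3}$$

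and each term is necessary in the worst case [16, 19].

Better exponents are known under additional structure, such as strong convexity [17], uniform convexity [11] or a local error bound [23]. Hinder and Jiang [9] give a stochastic method with asymptotic rate $o(1/\sqrt N)$. Quadratic growth holds for generic linear terms, as a consequence of Alexandrov's theorem [5], but that qualitative statement does not control the growth constant.

We ask how fast (1) can be solved in the smoothed model of Spielman and Teng [21].

**Definition 1.2** *In a* **$\nu$-smoothed instance**, *the data $f,g,A,B,b,\mathcal X,\mathcal Y$ are arbitrary and fixed, and then $c$ is drawn from $\mathcal N(0,\nu^2I_n)$. The oracle may depend measurably on $c$, subject to (2). The error is measured on the perturbed problem.*

The case $\nu=0$ is the setting of [7]. Related improvements are known for polyhedral problems. Perturbation separates the best vertex from the second best [4] and gives linear convergence in matrix games [2]. A margin condition gives fast statistical rates in contextual linear optimization [10]. We know of no corresponding smoothed bound for general stochastic convex optimization, even without a coupling constraint.

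Let $Z\sim\mathcal N(0,I_n)$, and let $w=\mathsf E\max_{x\in\mathcal X}Z^\top x$ be the Gaussian width of $\mathcal X$. Always $w\le D\sqrt n$, and $w=O(D\sqrt{\log n})$ for a simplex or an $\ell_1$-ball. Table 1 lists the leading terms.

| | Worst case | $\nu$-smoothed, $\nu>0$ |
|---|---|---|
| SGADM [7] | $O(1/\sqrt N)$ | $\Theta(1/\sqrt N)$ (Example 3.1) |
| Bound (3) | $\sigma D/\sqrt N$ | $\sigma D/\sqrt N$ |
| Theorem 2.2 below | $\sigma D/\sqrt N$ | $\min\{\sigma D/\sqrt N,\ \sigma^2w/(\nu N)\}$ |
| Lower bound (Theorem 3.2) | $\sigma D/\sqrt N$ | $\min\{\sigma D/\sqrt N,\ \sigma^2D\sqrt n/(\nu N)\}$ |

Table 1: Expected error after $O(N)$ iterations, up to constant factors.

Section 2 presents the algorithm and its complexity. Section 3 proves the lower bounds. The proofs of the supporting statements are collected in the appendix.

## 2 The Probing Stochastic ADMM

Throughout this section the $y$-block is **MinE** and the $x$-block is **GraE**. Fix $\gamma>0$ and put

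$$Q_c(u)=h_c(u)+\frac\gamma2\|r(u)\|^2,\qquad \bar L=L+\gamma\|A\|^2 .$$

The method takes inexact proximal steps on $Q_c$. For a center $z\in\mathbf R^n$ and a parameter $t>0$, such a step minimizes

$$\Theta(u)=Q_c(u)+\frac1{2t}\|x-z\|^2$$

over $\mathcal X\times\mathcal Y$. We compute it by the SGADM with momentum and a damped multiplier. Below, $[\cdot]_{\mathcal X}$ is the projection onto $\mathcal X$.

> **The inner ADMM** (input: $z$, $t$, a start $x^0\in\mathcal X$, and $K$)
>
> Set $\lambda^0=0$ and choose any $\bar u^0\in\mathcal X\times\mathcal Y$.
>
> **for** $i=1,\dots,K$, with $\theta_i=\frac2{i+1}$ and $\eta_i=\frac{2(\bar L+1/t)}{i}+\frac{i-1}{2t}$, **do**
>
> - $\tilde x^i=(1-\theta_i)\bar x^{i-1}+\theta_ix^{i-1}$ and $\tilde\lambda^i=(1-\theta_i)\lambda^{i-1}$;
> - $y^i\in\arg\min_{y\in\mathcal Y}\mathcal L_{\theta_i\gamma}(x^{i-1},y,\tilde\lambda^i)$;
> - $G^i=G(\tilde x^i,\xi^i)-A^\top\tilde\lambda^i+\theta_i\gamma A^\top r(x^{i-1},y^i)$;
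> - $x^i=\big[(\eta_ix^{i-1}+z/t-G^i)/(\eta_i+1/t)\big]_{\mathcal X}$;
> - $\lambda^i=\tilde\lambda^i-\theta_i\gamma\, r(u^i)$ and $\bar u^i=(1-\theta_i)\bar u^{i-1}+\theta_iu^i$.
>
> **end for**; return $\bar u^K$.

By an *iteration* we mean one pass of this loop. As in the SGADM, it uses one $\mathcal{SFO}$ call, one $y$-minimization, one projection and one multiplier update.

Given a tolerance $\tau>0$, let $m$ be the least nonnegative integer with $2^mt\tau\ge D$. The procedure $\mathrm{PROX}(z,t,\tau)$ runs the inner ADMM for $l=m,m-1,\dots,0$, with

$$K_l=\Big\lceil\max\Big\{\sqrt{32(1+\bar Lt)},\ \frac{16\sigma^2}{4^l\tau^2}\Big\}\Big\rceil$$

iterations in run $l$. The first run starts anywhere in $\mathcal X$. Each later run starts at the $x$-part of the previous output, and the last output is returned. This procedure combines known ideas: the multistage accelerated method of Ghadimi and Lan [8], and accelerated alternating schemes [14, 22].

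The difficulty is the choice of $t$, which should be large when the problem is flat and small when it is not. We measure flatness by adding a random linear term and observing how far the proximal point moves.

> **The Probing Stochastic ADMM (PSADM)** (input: $N$ and $\gamma$)
>
> Set $s=\frac{\sigma}{\sqrt N}+\frac{\bar LD}{N^2}$, $J=\lceil\sqrt N\rceil$, $a_k=2^{J-k}s$ and $\tau_k=2^{-18}a_k$.
>
> Choose $z^0\in\mathcal X$ and set $t_0=2^8D/a_0$.
>
> **for** $k=0,\dots,J-1$ **do**
>
> - draw a fresh $v^k\sim\mathcal N(0,a_k^2I_n)$;
> - let $z^{k+1}$ be the $x$-part of $\mathrm{PROX}(z^k,t_k,\tau_k)$;
> - let $x^{\pm}$ be the $x$-part of $\mathrm{PROX}(z^k\mp t_kv^k,t_k,\tau_k)$;
> - $W_k=\max\{0,(v^k)^\top(x^--x^+)\}+\|z^{k+1}-z^k\|^2/t_k$;
> - $t_{k+1}=\min\{2^8D/a_{k+1},\ t_k/2+2^{26}W_k/a_k^2\}$.
>
> **end for**; return $u_N=\mathrm{PROX}(z^J,t_J,\tau_J)$.

The inner product in $W_k$ has the form of the Monte Carlo divergence estimate used to tune denoisers [20].

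### 2.1 Convergence Rate Analysis of the PSADM

#### 2.1.1 Preliminaries and Notation

Define

$$M(c)=\min_{u\in\mathcal X\times\mathcal Y}Q_c(u),\qquad U_c(a)=M(c)-\mathsf E_Z M(c+aZ),\qquad V_c(a)=\min\{U_c(2a),\,aD\}.$$

The function $M$ is concave and Lipschitz, so $U_c\ge0$. Gaussian averages of value functions are familiar from perturbed-leader methods [1, 12]. The next lemma is the only step of the upper bound that uses the distribution of $c$.

**Lemma 2.1** *If $c\sim\mathcal N(0,\nu^2I_n)$ with $\nu>0$, then $\mathsf E\,U_c(a)\le a^2w/(2\nu)$.*

*Proof.* Let $\nu'=\sqrt{\nu^2+a^2}$. Then $\mathsf E\,U_c(a)=\mathsf E[M(\nu Z)-M(\nu'Z)]$. By the definition of $M$,

$$M(\nu'Z)\ge M(\nu Z)+(\nu'-\nu)\min_{x\in\mathcal X}Z^\top x .$$

The last minimum has expectation $-w$, and $\nu'-\nu\le a^2/(2\nu)$. □

For fixed $c$, let $F(x)=\min_{y\in\mathcal Y}Q_c(x,y)$. This function is convex and continuous on $\mathcal X$. Fix a minimizer $x^\circ$, so that $F(x^\circ)=M(c)$, and set

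$$R_k=\frac{\|z^k-x^\circ\|^2}{t_k},\qquad T_k=t_ka_k^2,\qquad P_k=R_k+2^{-29}T_k .$$

Here $R_k$ bounds the bias of the $k$-th proximal step, and $T_k$ controls its inexactness.

#### 2.1.2 The Complexity of the PSADM

**Theorem 2.2** *Let $N\ge1$ and $\gamma>0$. The PSADM performs at most $C_0N$ iterations on every sample path, where $C_0$ is an absolute constant. For every $\rho\ge0$ its output satisfies the following bounds.*

*(a) For every fixed $c$,*

$$\mathsf E\,\mathrm{Err}_\rho(u_N)\le 7sD+\frac{\rho^2}{2\gamma}.$$

*(b) For every $\nu>0$ and every $\nu$-smoothed instance,*

$$\mathsf E\,\mathrm{Err}_\rho(u_N)\le\frac{48\,s^2w}{\nu}+3^{-\sqrt N}sD+\frac{\rho^2}{2\gamma}.$$

The proof rests on two propositions, both proved in the appendix.

**Proposition 2.3** *The output $u$ of $\mathrm{PROX}(z,t,\tau)$ satisfies $\mathsf E[\Theta(u)-\min\Theta]\le t\tau^2/2$. If $t\tau\le D$, the procedure uses at most*

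$$7(m+1)+18\sqrt{\bar LD/\tau}+22\sigma^2/\tau^2$$

*iterations.*

**Proposition 2.4** *Conditionally on $c$ and on everything that precedes stage $k$,*

$$\mathsf E\,P_{k+1}\le\frac16P_k+2V_c(a_k).$$

**Proof of Theorem 2.2**

We first count iterations. The update gives $t_k\le2^8D/a_k$. This cap increases with $k$, so $t_{k+1}\ge t_k/2$. Hence

$$2^{-10-2k}D\le t_k\tau_k\le2^{-10}D,$$

and every call to PROX has $m\le2J+10$. There are at most three calls for each $k=0,\dots,J$, and $\tau_k=2^{J-k-18}s$. Summing the bounds of Proposition 2.3 gives

$$O\big(J^2+\sqrt{\bar LD/s}+\sigma^2/s^2\big)=O(N)$$

iterations, by the definitions of $J$ and $s$.

Next, $M(c)\le h_c^*$ and $\rho\|r\|\le\frac\gamma2\|r\|^2+\frac{\rho^2}{2\gamma}$. Therefore

$$\mathrm{Err}_\rho(u)\le Q_c(u)-M(c)+\frac{\rho^2}{2\gamma}.\tag{4}$$

Fix $c$. In the final call, $\min\Theta\le M(c)+R_J/2$. Proposition 2.3 then gives

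$$\mathsf E[Q_c(u_N)-M(c)]\le\mathsf E[R_J/2+2^{-37}T_J]\le\mathsf E\,P_J .$$

Also $P_0\le a_0D=2^JsD$. Iterating Proposition 2.4, we obtain

$$\mathsf E[Q_c(u_N)-M(c)]\le3^{-J}sD+12\sum_{j=1}^J6^{-j}V_c(2^js).\tag{5}$$

For (a), use $V_c(2^js)\le2^jsD$ and $\sum_{j\ge1}3^{-j}=1/2$. For (b), average (5) over $c$. Lemma 2.1 gives $\mathsf E\,V_c(2^js)\le2\cdot4^js^2w/\nu$, and $\sum_{j\ge1}(2/3)^j=2$. In both cases (4) completes the proof. □

One choice of $\gamma$, independent of $\nu$, serves both the worst case and the smoothed case.

**Corollary 2.5** *Let $A\ne0$ and $\rho>0$, and take*

$$\gamma=\frac{N^2}{\|A\|^2D}\Big(\frac\sigma{\sqrt N}+\frac{\rho\|A\|}N\Big).$$

*(a) For every $c$, $\mathsf E\,\mathrm{Err}_\rho(u_N)$ is at most $15$ times the quantity (3).*

*(b) On a $\nu$-smoothed instance with $\sigma,\nu>0$,*

$$\mathsf E\,\mathrm{Err}_\rho(u_N)\le\frac{192\,\sigma^2w}{\nu N}+O(N^{-3/2}),$$

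*where the implied constant depends only on $\sigma,L,D,w,\nu$ and $\rho\|A\|$.*

*(c) Fix all data except $c$. For Lebesgue-almost every $c$ at which (1) has a Lagrange multiplier, $\mathsf E\,\mathrm{Err}_\rho(u_N)=O(1/N)$, with a constant depending on the instance.*

*Proof.* With this $\gamma$,

$$s=\frac{2\sigma}{\sqrt N}+\frac{\rho\|A\|}N+\frac{LD}{N^2},\qquad \frac{\rho^2}{2\gamma}\le\min\Big\{\frac{\rho\|A\|D}{2N},\ \frac{\rho^2\|A\|^2D}{2\sigma N^{3/2}}\Big\}.$$

Parts (a) and (b) now follow from Theorem 2.2.

For (c), let $M_q(c)=\min_u[h_c(u)+q\|r(u)\|]$ for $q=1,2,\dots$. These functions are concave and Lipschitz. By Alexandrov's theorem, all of them have a second-order expansion at almost every $c$. At such a point, the expansion and Lipschitz continuity give a finite $\kappa_q$ with

$$M_q(c+v)\ge M_q(c)+\nabla M_q(c)^\top v-\kappa_q\|v\|^2\qquad\text{for all }v .$$

Choose $q$ at least as large as the norm of a multiplier at $c$. Then $M_q(c)=h_c^*\ge M(c)$, while $M\ge M_q-q^2/(2\gamma)$ everywhere. Thus $U_c(a)\le\kappa_qna^2+q^2/(2\gamma)$. Insert this in (5) and (4), and note that $s^2$ and $1/\gamma$ are $O(1/N)$. □

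We close the section with two comments. First, the deterministic $O(1/N)$ bound of [7] also improves on smoothed instances. For $\sigma=0$ and $\gamma=N^{4/3}$, Theorem 2.2(b) gives $O(N^{-4/3})$. We do not claim that this exponent is optimal.

Second, the PSADM takes $N$, $\sigma$ and $D$ as inputs, which the SGADM does not. Its numerical constants were chosen to keep the proof short, and $C_0$ is very large. The theorem is a complexity result, and we make no claim about practical speed.

## 3 Lower Bounds

The SGADM itself does not benefit from the perturbation.

**Example 3.1** Take $\mathcal X=[0,1]$, $f=g=0$, $A=B=0$ and $b=0$. Let $G(x,\xi)=c+\xi$, with $\xi$ a uniform random sign. The SGADM becomes $x^{k+1}=[x^k-\alpha_k(c+\xi^{k+1})]_{\mathcal X}$, where $\alpha_k=1/(\sqrt{k+1}+C)$ and $C>0$.

If $c\in[1/4,1/2]$ and $\xi^{k+1}=-1$, then $x^{k+1}\ge\alpha_k/2$. For such $c$, the average of $x^1,\dots,x^N$ therefore has expected error at least $\alpha_{N-1}/16$. The error is nonnegative for all $c$, so the smoothed error is $\Omega(1/\sqrt N)$ for every $\nu>0$.

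We now show that no method improves on the leading term of Theorem 2.2.

**Theorem 3.2** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$, $N\ge1$, $\sigma,D>0$ and $\nu\ge0$. Consider any randomized method that makes at most $N$ calls to the $\mathcal{SFO}$ and returns a point $u\in\mathcal X\times\mathcal Y$. There is a $\nu$-smoothed instance with $g=0$, no coupling constraint, and $L\le254\max\{\nu/\sqrt n,\sigma/\sqrt N\}/D$, on which*

$$\mathsf E[h_c(u)-h_c^*]\ge c_0\min\Big\{\frac{\sigma D}{\sqrt N},\ \frac{\sigma^2D\sqrt n}{\nu N}\Big\}.\tag{6}$$

*This holds even if the method is told $c$, and the oracle noise can be taken not to depend on $c$.*

Replacing $\mathcal X$ by $\frac D2\mathcal X$ and $f(x)$ by $\frac D2f(2x/D)$ shows that it suffices to treat $D=2$.

For $\ell\in(0,1]$, let $\Lambda$ be a maximal subset of the unit sphere whose points are at mutual distance at least $\ell$. Every unit vector is then within $\ell$ of $\Lambda$. Set $\mathcal X=\operatorname{conv}\Lambda$. Define $\beta$ on $[0,\infty)$ by $\beta(0)=0$ and $\beta'(d)=\min\{126d,\max\{0,\ell/2-d\}\}$. For $\kappa>0$ put

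$$f_0(x)=\frac\kappa2\|x\|^2,\qquad f_1(x)=f_0(x)+\kappa\,\beta(\operatorname{dist}(x,\Lambda)).$$

The function $\beta(\operatorname{dist}(\cdot,\Lambda))$ is constant outside the disjoint open balls of radius $\ell/2$ around the points of $\Lambda$. It has a Lipschitz gradient, and its Hessian eigenvalues, $\beta''(d)$ and $\beta'(d)/d$, lie in $[-1,126]$ almost everywhere. Hence $f_0$ and $f_1$ are convex with $127\kappa$-Lipschitz gradients, and

$$\|\nabla f_1(x)-\nabla f_0(x)\|\le\kappa\ell/2\quad\text{for all }x.\tag{7}$$

Let $\Delta_i(x)$ be the optimality gap of $x$ for $f_i(x)+c^\top x$ on $\mathcal X$. The next proposition, proved in the appendix, says that with constant probability no point is good for both functions.

**Proposition 3.3** *Let $\nu>0$, $\kappa=2^{-15}\nu/\sqrt n$ and $c\sim\mathcal N(0,\nu^2I_n)$. With probability at least $2^{-29}$,*

$$\Delta_0(x)+\Delta_1(x)\ge2^{-26}\kappa\ell^2\qquad\text{for all }x\in\mathcal X .$$

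**Proof of Theorem 3.2**

Suppose first that $\nu\ge\nu_1:=2^{15}\sigma\sqrt{n/N}$. Take $\kappa$ as in Proposition 3.3 and $\ell=\sigma/(\kappa\sqrt N)$, which is at most $1$.

Let $e(x)$ be the unit vector along $\nabla f_1(x)-\nabla f_0(x)$, or a fixed unit vector where this difference vanishes. For $i=0,1$, use the oracle

$$G(x,\xi)=\nabla f_i(x)+c+\sigma\xi\,e(x),\qquad\xi\sim\mathcal N(0,1).$$

Fix $c$. By (7), the two laws of an answer have relative entropy at most $\kappa^2\ell^2/(8\sigma^2)=1/(8N)$. By the chain rule and Pinsker's inequality, the two laws of the output are within $1/4$ in total variation. On the event of Proposition 3.3, therefore,

$$\mathsf E_0\Delta_0+\mathsf E_1\Delta_1\ge\tfrac34\,2^{-26}\kappa\ell^2,$$

where $\mathsf E_i$ refers to the oracle for $f_i$. Average over $c$. For one value of $i$, the expected gap is at least an absolute constant times

$$\kappa\ell^2=2^{15}\frac{\sigma^2\sqrt n}{\nu N}.$$

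Now let $\nu<\nu_1$. Use the construction for $\nu_1$, and write its perturbation as $c'+c$, where $c'\sim\mathcal N(0,(\nu_1^2-\nu^2)I_n)$ is independent of $c$. The argument above applies conditionally on $(c',c)$. It gives an average gap of at least a constant times $\sigma/\sqrt N$. Some fixed pair $(i,c')$ attains at least this average, and we take $f(x)=f_i(x)+(c')^\top x$. □

Suppose that $\nu\le\sigma\sqrt n\,N^{3/2}$. On the class of instances in Theorem 3.2 we then have $s\le255\sigma/\sqrt N$ and $3^{-\sqrt N}=O(s\sqrt n/\nu)$. Since $w\le D\sqrt n$, Theorem 2.2 with $\rho=0$ matches (6) up to absolute constants throughout this range.

## 4 Appendix

### 4.1 Proof of Proposition 2.3

Let $\hat u=(\hat x,\hat y)$ minimize $\Theta$. Since $Q_c$ is convex,

$$\Theta(u)-\Theta(\hat u)\ge\frac1{2t}\|x-\hat x\|^2 .\tag{8}$$

**Lemma 4.1** *The inner ADMM satisfies*

$$\mathsf E[\Theta(\bar u^K)-\Theta(\hat u)]\le\frac{2(\bar L+1/t)\,\mathsf E\|x^0-\hat x\|^2}{K^2}+\frac{4t\sigma^2}K .$$

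*Proof.* Write $\Theta=S+\chi$, where

$$S(u)=f(x)+c^\top x+\frac\gamma2\|r(u)\|^2,\qquad\chi(u)=g(y)+\frac1{2t}\|x-z\|^2 .$$

Since $\theta_1=1$, induction gives $\lambda^i=-\gamma r(\bar u^i)$ for $i\ge1$. With $\tilde u^i=(\tilde x^i,\bar y^i)$, it follows that

$$\gamma r(\tilde u^i)=-\tilde\lambda^i+\theta_i\gamma\,r(x^{i-1},y^i).$$

Thus $G^i=\nabla_xS(\tilde u^i)+\delta_i$, where $\delta_i$ is the oracle error. Likewise, the smooth part of the $y$-subproblem has gradient $\nabla_yS(\tilde u^i)$ at $y^i$.

Let $S_i\le S$ be the linearization of $S$ at $\tilde u^i$. Put $d_i=\|x^i-\hat x\|$ and $p_i=x^i-x^{i-1}$. Adding the optimality conditions of the two subproblems, tested at $\hat u$, gives

$$S_i(u^i)+\chi(u^i)\le\Theta(\hat u)-\delta_i^\top(x^i-\hat x)+\frac{\eta_i}2d_{i-1}^2-\frac{\eta_i+1/t}2d_i^2-\frac{\eta_i}2\|p_i\|^2 .\tag{9}$$

Moreover, $\bar u^i-\tilde u^i=(\theta_ip_i,0)$, and $S$ is $\bar L$-smooth in $x$. By convexity,

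$$\Theta(\bar u^i)\le(1-\theta_i)\Theta(\bar u^{i-1})+\theta_i\Big[S_i(u^i)+\chi(u^i)+\frac{\bar L\theta_i}2\|p_i\|^2\Big].\tag{10}$$

We have $\eta_i-\bar L\theta_i\ge\frac2{it}+\frac{i-1}{2t}\ge\frac i{4t}$. Hence

$$-\delta_i^\top p_i-\frac{\eta_i-\bar L\theta_i}2\|p_i\|^2\le\frac{2t\|\delta_i\|^2}i .$$

The remaining noise term $\delta_i^\top(x^{i-1}-\hat x)$ has mean zero.

Let $\varepsilon_i=\mathsf E[\Theta(\bar u^i)-\Theta(\hat u)]$. Substitute (9) in (10) and multiply by $i(i+1)/2$ to obtain

$$\frac{i(i+1)}2\varepsilon_i\le\frac{i(i-1)}2\varepsilon_{i-1}+\frac{i\eta_i}2\mathsf E\,d_{i-1}^2-\frac{i(\eta_i+1/t)}2\mathsf E\,d_i^2+2t\sigma^2 .$$

Since $(i+1)\eta_{i+1}=i(\eta_i+1/t)$ and $\eta_1=2(\bar L+1/t)$, summing over $i$ proves the lemma. □

Suppose that run $l$ starts with $\mathsf E\|x^0-\hat x\|^2\le4^{l+1}t^2\tau^2$. This holds for $l=m$. By Lemma 4.1 and the choice of $K_l$, the output of the run has expected excess at most $4^lt\tau^2/2$. By (8), its expected squared distance to $\hat x$ is at most $4^lt^2\tau^2$, which is the hypothesis for run $l-1$. The case $l=0$ is the accuracy claim.

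Finally,

$$\sum_lK_l\le7(m+1)+6(m+1)\sqrt{\bar Lt}+22\sigma^2/\tau^2 .$$

If $t\tau\le D$, then $t\le2^{1-m}D/\tau$. The iteration bound follows from $(m+1)2^{(1-m)/2}\le3$. □

### 4.2 Proof of Proposition 2.4

All expectations here are conditional, as in the proposition. We drop the index $k$ from $z^k,t_k,a_k,v^k,W_k,R_k,T_k$, and write $V=V_c(a)$. Let

$$H(x)=F(x)+\frac{\|x-z\|^2}{2t},\qquad\hat x=\arg\min_{\mathcal X}H,\qquad d=\|\hat x-x^\circ\| .$$

The point $\hat x$ is determined before $v$ is drawn. The proximal map is nonexpansive and fixes $x^\circ$, and $H(\hat x)\le H(x^\circ)$. Therefore

$$d^2/t\le R,\qquad F(\hat x)-F(x^\circ)\le R/2 .\tag{11}$$

Let $e^0,e^+,e^-\ge0$ be the excesses $\Theta-\min\Theta$ of the three calls. Shifting the center by $\mp tv$ adds $\pm v^\top x$ to the objective, up to a constant. Thus $z^{k+1}$ minimizes $H$ to within $e^0$, and $x^\pm$ minimizes $H(x)\pm v^\top x$ to within $e^\pm$. Put $e=e^++e^-+2e^0$. By Proposition 2.3 and (8),

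$$\mathsf E\,e^0\le2^{-37}T,\qquad\mathsf E\,e\le2^{-35}T,\qquad\|z^{k+1}-\hat x\|^2\le2te^0 .\tag{12}$$

The first lemma bounds the observed response from above. The second shows that it is large whenever $\hat x$ is far from $x^\circ$.

**Lemma 4.2** *We have $\mathsf E\,W\le2U_c(2a)+2R+2^{-35}T$ and $ad\le2V+2R$.*

*Proof.* Let

$$\Gamma(v)=\max_{x\in\mathcal X}\big[F(x^\circ)-F(x)+v^\top(x^\circ-x)\big]=M(c)-M(c+v)+v^\top x^\circ .$$

Then $\Gamma\ge0$ and $\mathsf E\,\Gamma(\pm2v)=U_c(2a)$.

Comparing $x^+$ with $x^\circ$ gives $F(x^+)+v^\top x^+\le F(x^\circ)+v^\top x^\circ+R/2+e^+$. Evaluating the maximand of $\Gamma(2v)$ at $x^+$ then yields

$$v^\top(x^\circ-x^+)\le\Gamma(2v)+R/2+e^+ .$$

In the same way, $v^\top(x^--x^\circ)\le\Gamma(-2v)+R/2+e^-$. Comparing $z^{k+1}$ with $x^\circ$ gives $\|z^{k+1}-z\|^2/t\le R+2e^0$. Hence

$$W\le\Gamma(2v)+\Gamma(-2v)+2R+e,$$

and the first claim follows from (12).

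By (11) and $\Gamma\ge0$, we also have $\Gamma(2v)\ge\max\{0,2v^\top(x^\circ-\hat x)\}-R/2$. Taking expectations gives $U_c(2a)\ge\sqrt{2/\pi}\,ad-R/2$. Together with $d\le D$, this proves the second claim. □

**Lemma 4.3** *If $d\ge2^{-9}at$, then $W\ge2^{-19}T$ with probability at least $1-2^{-7}$.*

*Proof.* Let $x'$ be the point of the segment $[\hat x,x^\circ]$ at distance $\varrho=2^{-9}at$ from $\hat x$. Write $v^\top(x'-\hat x)=a\varrho\zeta$, so that $\zeta$ is standard normal. By convexity $F(x')\le F(\hat x)$. Using (12), we get

$$H(x')-H(\hat x)\le\frac{\|\hat x-z\|^2+2\varrho^2}{2t}\le\frac{\|z^{k+1}-z\|^2}t+2e^0+\frac{\varrho^2}t .\tag{13}$$

Suppose $\zeta\le0$. Compare $x^+$ with $x'$ and $x^-$ with $\hat x$, and use $H(x^\pm)\ge H(\hat x)$. This gives

$$v^\top(\hat x-x^+)\ge a\varrho|\zeta|-[H(x')-H(\hat x)]-e^+,\qquad v^\top(x^--\hat x)\ge-e^- .$$

If $\zeta>0$, exchange the roles of $x^+$ and $x^-$. In both cases, adding the two inequalities and using (13) gives

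$$W+e\ge a\varrho|\zeta|-\varrho^2/t=(2^{-9}|\zeta|-2^{-18})T .$$

So $W\ge2^{-19}T$ unless $|\zeta|<2^{-8}$ or $e>2^{-19}T$. The first event has probability at most $2^{-8}$. The second has probability at most $2^{-16}$, by (12) and Markov's inequality. □

We now bound $d^2/t_{k+1}$, using $t_{k+1}\ge t/2$. There are three cases.

- If $d<2^{-9}at$, then $d^2/t_{k+1}\le2d^2/t\le2^{-8}ad$.
- If $t_{k+1}$ equals its cap $2^9D/a$, then $d^2/t_{k+1}\le2^{-9}ad$.
- Otherwise, $t_{k+1}\ge2^7t$ on the event of Lemma 4.3, so $d^2/t_{k+1}\le2^{-7}R$ by (11). Off that event, $d^2/t_{k+1}\le2R$.

Together with Lemma 4.2, these give

$$\mathsf E[d^2/t_{k+1}]\le2^{-8}ad+(2^{-7}+2^{-6})R\le2^{-7}V+2^{-5}R .$$

By (12), $R_{k+1}\le2d^2/t_{k+1}+8e^0$. Hence

$$\mathsf E\,R_{k+1}\le V+R/16+2^{-34}T .\tag{14}$$

The update of $t$ gives $T_{k+1}=\min\{2^7aD,\ T/8+2^{24}W\}$. Use the first entry if $V=aD$. Otherwise use the second entry and Lemma 4.2. In either case,

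$$\mathsf E\,T_{k+1}\le(1/8+2^{-11})T+2^{25}(R+V).\tag{15}$$

Adding $2^{-29}$ times (15) to (14), we conclude that

$$\mathsf E\,P_{k+1}\le\frac R8+\Big(\frac18+\frac1{32}+2^{-11}\Big)2^{-29}T+2V\le\frac16P_k+2V .\qquad\square$$

### 4.3 Proof of Proposition 3.3

Write $c=-\nu Z$ and $\hat Z=Z/\|Z\|$. Let $p$ be the almost surely unique maximizer of $Z^\top q$ over $q\in\Lambda$, and put $Y=Z^\top p$. Then $\|p-\hat Z\|\le\ell\le1$, so $\|Z\|/2\le Y\le\|Z\|$. Define the margin

$$\mu=\min_{q\in\Lambda\setminus\{p\}}\frac{Z^\top(p-q)}{p^\top(p-q)},\qquad\text{where } p^\top(p-q)=\tfrac12\|p-q\|^2 .$$

**Lemma 4.4** *The density of $\mu$ is at least $\sqrt n/4$ on $[0,1/(10\sqrt n)]$.*

*Proof.* For $q\in\Lambda$, let $\mathcal K_q$ be the cone of vectors $Z$ for which $q$ is a maximizer. These cones partition $\mathbf R^n$ up to a null set. For $\tau\ge0$, the event $\{p=q,\ \mu\ge\tau\}$ agrees, up to a null set, with $\{Z\in\mathcal K_q+\tau q\}$. Shifting the Gaussian density and summing over $q$ gives

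$$\mathsf P(\mu\ge\tau)=\mathsf E\,e^{-\tau Y-\tau^2/2}.$$

The density of $\mu$ at $\tau$ is therefore

$$\mathsf E\big[(Y+\tau)e^{-\tau Y-\tau^2/2}\big]\ge(1-\tau^2/2)\,\mathsf E\,Y-\tau\,\mathsf E\,Y^2 .$$

Now use $\mathsf E\,Y\ge\frac12\sqrt{2n/\pi}\ge0.39\sqrt n$ and $\mathsf E\,Y^2\le n$. □

Let $\mu_0=\kappa/\nu=2^{-15}/\sqrt n$. Consider the event that

$$\mu=(1-\epsilon)\mu_0\ \text{ for some }\epsilon\in[2^{-11},2^{-10}],\qquad\text{and}\qquad\|Z\|\ge2\mu_0 .$$

The first condition has probability at least $2^{-28}$, by Lemma 4.4. Since $n\ge2$, the second fails with probability at most $2\mu_0^2\le2^{-30}$. The event thus has probability at least $2^{-29}$, and we work on it from now on.

Let $\psi_i(x)=f_i(x)-f_i(p)+c^\top(x-p)$. For $x\in\mathcal X$, put $d=\|x-p\|$ and $\omega=p^\top(p-x)\ge0$. The inequality $Z^\top(p-x)\ge\mu\omega$ holds on $\Lambda$, and hence on $\mathcal X$. Therefore

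$$\psi_0(x)=\nu Z^\top(p-x)-\kappa\omega+\frac\kappa2d^2\ \ge\ -\epsilon\kappa\omega+\frac\kappa2d^2 .\tag{16}$$

Equality holds on the segment from $p$ to a point $q$ that attains the minimum defining $\mu$. Evaluating $\psi_0$ at $p+\frac\epsilon2(q-p)$ and $\psi_1$ at $p$, we find

$$\min_{\mathcal X}\psi_0\le-\epsilon^2\kappa\ell^2/8,\qquad\min_{\mathcal X}\psi_1\le0 .\tag{17}$$

It remains to bound $\psi_0+\psi_1=2\psi_0+\kappa\beta(\operatorname{dist}(\cdot,\Lambda))$ from below. This sum is nonnegative wherever $\psi_0\ge0$, so suppose $\psi_0(x)<0$. The equality in (16) gives $\hat Z^\top(p-x)\le\mu_0\omega/\|Z\|\le\omega/2$. Hence

$$\omega=(p-\hat Z)^\top(p-x)+\hat Z^\top(p-x)\le\ell d+\omega/2,$$

that is, $\omega\le2\ell d$. The inequality in (16) now gives $\psi_0(x)\ge\kappa(d^2/2-2\epsilon\ell d)$, which forces $d<4\epsilon\ell\le\ell/256$. In this range $\operatorname{dist}(x,\Lambda)=d$ and $\beta(d)=63d^2$. Consequently

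$$\psi_0(x)+\psi_1(x)\ge\kappa(64d^2-4\epsilon\ell d)\ge-\epsilon^2\kappa\ell^2/16 .$$

Combining this with (17), we obtain $\Delta_0(x)+\Delta_1(x)\ge\epsilon^2\kappa\ell^2/16\ge2^{-26}\kappa\ell^2$ for every $x\in\mathcal X$. □

## References

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

[2] I. Anagnostides and T. Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. *NeurIPS*, 2024.

[3] S. Azadi and S. Sra. Towards an optimal stochastic alternating direction method of multipliers. *ICML*, 2014.

[4] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35, 2006.

[5] J. Bolte, A. Daniilidis, and A. Lewis. Generic optimality conditions for semialgebraic convex programs. *Mathematics of Operations Research*, 36, 2011.

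[6] Y. Chen, G. Lan, and Y. Ouyang. Optimal primal-dual methods for a class of saddle point problems. *SIAM Journal on Optimization*, 24, 2014.

[7] X. Gao, B. Jiang, and S. Zhang. On the information-adaptive variants of the ADMM: an iteration complexity perspective. Manuscript, November 7, 2014.

[8] S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, I and II. *SIAM Journal on Optimization*, 22, 2012, and 23, 2013.

[9] O. Hinder and Y. Jiang. Asymptotic lower bounds for continuous optimization. arXiv:2609.34303, 2026.

[10] Y. Hu, N. Kallus, and X. Mao. Fast rates for contextual linear optimization. *Management Science*, 68, 2022.

[11] A. Juditsky and Y. Nesterov. Primal-dual subgradient methods for minimizing uniformly convex functions. arXiv:1401.1792, 2014.

[12] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.

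[13] Z. Lu and Y. Xiao. First-order methods for stochastic and finite-sum convex optimization with deterministic constraints. arXiv:2506.20630, 2025. (Uses the penalty scaling $\gamma\asymp N^{3/2}$ adopted in Corollary 2.5.)

[14] H. Li and Z. Lin. Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis. *Journal of Scientific Computing*, 79, 2019.

[15] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009. (Contains the two-point method used in the proof of Theorem 3.2.)

[16] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] H. Ouyang, N. He, L. Tran, and A. Gray. Stochastic alternating direction method of multipliers. *ICML*, 2013.

[18] Y. Ouyang, Y. Chen, G. Lan, and E. Pasiliao. An accelerated linearized alternating direction method of multipliers. *SIAM Journal on Imaging Sciences*, 8, 2015.

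[19] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 185, 2021.

[20] S. Ramani, T. Blu, and M. Unser. Monte-Carlo SURE: a black-box optimization of regularization parameters for general denoising algorithms. *IEEE Transactions on Image Processing*, 17, 2008.

[21] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.

[22] Q. Tran-Dinh. Proximal alternating penalty algorithms for nonsmooth constrained convex optimization. *Computational Optimization and Applications*, 72, 2019.

[23] Y. Xu, M. Liu, Q. Lin, and T. Yang. ADMM without a fixed penalty parameter: faster convergence with new adaptive penalization. *NeurIPS*, 2017.
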